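# A restarted splitting method for a zero of the sum of set-valued mappings in Banach and Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a splitting algorithm for finitely many set-valued $m$-accretive mappings in a uniformly convex and uniformly smooth Banach space. It uses only the individual resolvents and converges strongly whenever the sum has a zero. The limit is always a zero in a generalized sense. It is an exact zero if the sum is maximal accretive, or if all but one of the mappings are locally bounded. With suitable parameters, neither condition is needed when the space is 2-uniformly convex and 2-uniformly smooth, in particular in a Hilbert space. In Hilbert spaces we also obtain the primal–dual strong convergence proved by Wega and Zegeye without assuming monotonicity. It suffices to have closed graphs, solvable resolvent inclusions, and a Minty inequality at one point, or a weak Minty inequality whose constants are compatible with the step sizes. Both results rest on a midpoint restart rule that forces convergence in norm.

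**Keywords** Accretive mapping, Maximally monotone mapping, Splitting method, Strong convergence, Uniformly convex space, Zero points

## 1. Introduction

Let $X\ne\{0\}$ be a real smooth Banach space with normalized duality mapping $j:X\to X^*$, so that $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. A mapping $A:X\to2^X$ with graph $Gph(A)$ is *accretive* if

$$\langle a-b,j(x-y)\rangle\ge0\quad\text{for all }(x,a),(y,b)\in Gph(A).\tag{1.1}$$

An accretive mapping is *maximal accretive* if it has no proper accretive extension, and *$m$-accretive* if $I+\lambda A$ is onto for every $\lambda>0$. Its resolvent is $J_{\lambda A}=(I+\lambda A)^{-1}$. In a Hilbert space $H$, the $m$-accretive mappings are the maximally monotone ones.

We study the problem of finding $z\in X$ with

$$0\in A_1z+\dots+A_mz,\tag{1.2}$$

using the resolvents of the summands only. The solution set is denoted by $\Omega$. When $m=2$ we write $A,B$ for the two mappings.

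In 1979, Passty [16] and Lions and Mercier [14] gave splitting methods for (1.2) in Hilbert spaces, with weak ergodic convergence and weak convergence, respectively.

In 2008, Eckstein and Svaiter [11] worked with the extended solution set

$$S_e(A,B)=\{(z,w)\in H\times H: w\in Bz,\ -w\in Az\}.$$

From $p_n=(z_n,w_n)$ they compute $(x_n,b_n)\in Gph(B)$ and $(y_n,a_n)\in Gph(A)$ with

$$x_n+\lambda_nb_n=z_n+\lambda_nw_n,\qquad y_n+\mu_na_n=(1-\theta_n)z_n+\theta_nx_n-\mu_nw_n.\tag{1.3}$$

They then apply the projection $T_n$ onto the half-space $\{\varphi_n\le0\}$, where

$$\varphi_n(z,w)=\langle z-x_n,b_n-w\rangle+\langle z-y_n,a_n+w\rangle.\tag{1.4}$$

The convergence is again weak. Strongly convergent versions of Haugazeau type (see [6]) are due to Alotaibi, Combettes and Shahzad [2] and, with errors and inertia, to Alves, Navarro Caballero and Marcavillaca [3]. Combettes and Nguyen [10] treated monotone mappings from a reflexive Banach space into its dual.

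In 2019, Wega and Zegeye [20] combined all the projections computed so far with a contraction $f$:

$$p_{n+1}=\alpha_nf(p_n)+(1-\alpha_n)\Big(\beta_np_n+\sum_{i=1}^n(\beta_{i-1}-\beta_i)T_ip_n\Big).\tag{1.5}$$

Their main result [20, Theorem 3.6] gives strong convergence to a point of $S_e(A,B)$ for suitable $\alpha_n,\beta_n$. It assumes that $A,B$ are maximally monotone on $H$, that $\Omega\neq\emptyset$, and that

$$\lambda_n,\mu_n\in[\underline\lambda,\bar\lambda]\subset(0,\infty),\qquad \inf_{n\ge0}\Big\{\frac{\mu_n}{\lambda_n}-\frac{\theta_n^2}{4}\Big\}>0.\tag{1.6}$$

For accretive mappings these constructions are not available, because the analogue of (1.4) contains $j$ and is not affine. The splitting algorithms known to us in that setting, for example [15,19], require one of the two mappings to be single-valued, usually inverse strongly accretive. If the sum is $m$-accretive, the product formulas and resolvent limits of Reich [17,18] describe a zero as an iterated limit.

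**Question 1.** Is there a strongly convergent splitting method for set-valued $m$-accretive mappings outside Hilbert spaces?

Splitting without monotonicity has been studied by Evens, Pas, Latafat and Patrinos [12] under weak Minty inequalities in finite dimensions, and by Alcantara, Dao and Takeda [1] for semimonotone mappings. In infinite dimensions, a Minty inequality at one point does not make weak limits of approximate solutions into solutions; see Section 5.

**Question 2.** Does strong convergence to a point of $S_e(A,B)$ require monotonicity or weak closedness of the graphs?

Theorem 3.8 addresses Question 1 in uniformly convex and uniformly smooth spaces. Strong convergence to a generalized zero needs only $\Omega\ne\emptyset$. The limit belongs to $\Omega$ under a maximality or local boundedness condition. In 2-uniformly convex and 2-uniformly smooth spaces, with suitable parameters, it belongs to $\Omega$ without either condition.

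Theorem 3.11 answers Question 2 in the negative. It obtains the conclusion of [20, Theorem 3.6] under (1.6) for mappings with norm-closed graphs and solvable resolvent inclusions that satisfy a Minty inequality at one point. It also covers weak Minty inequalities in the range considered in [12].

Both theorems replace (1.5) by a midpoint restart, which we have not found in the literature. Several other ingredients are known. Methods that keep every half-space, such as (1.5) and those of [13,22], also produce convergence in norm before the limit is identified. Our rule uses no half-spaces, and its memory may grow arbitrarily slowly. Replacing set-valued summands by Yosida approximations, and recovering a solution when these stay bounded, goes back to Brezis, Crandall and Pazy [7]. Our generalized zeros are in the spirit of the variational sum [4].

## 2. Preliminaries

We use uniform convexity in its sequential form: if $\|u_n\|$, $\|v_n\|$ and $\|(u_n+v_n)/2\|$ have the same finite limit, then $u_n-v_n\to0$.

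**Definition 2.1** (see [21]). A smooth space $X$ is *2-uniformly convex* if there is $\kappa>0$ with

$$\|u+v\|^2\ge\|u\|^2+2\langle v,j(u)\rangle+\kappa\|v\|^2\quad\text{for all }u,v\in X.\tag{2.1}$$

It is *2-uniformly smooth* if the reverse inequality holds with some constant in place of $\kappa$.

Hilbert spaces have both properties, and so does $\ell_2$ with the norm $(\|x\|_2^2+\|x\|_p^2)^{1/2}$, $2<p<\infty$. A space with both properties is isomorphic to a Hilbert space, but accretivity is not preserved by a change of norm.

**Lemma 2.2** ([5,8]). *Let $X$ be uniformly smooth. Then $X$ is reflexive, $2j$ is the derivative of $\|\cdot\|^2$, and $j$ is monotone and uniformly continuous on bounded sets. If $A$ is $m$-accretive, then $J_{\lambda A}:X\to X$ is nonexpansive and $A$ is maximal accretive. Moreover, $a_n\in Ax_n$, $x_n\to x$ and $a_n\rightharpoonup a$ imply $a\in Ax$.*

Throughout, put

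$$N(u)=(1+\|u\|^2)^{1/2}.$$

This function is convex and 1-Lipschitz, and $N(u)\ge\max\{1,\|u\|\}$.

**Lemma 2.3.** *Let $X$ be uniformly convex and let $R,r>0$. There is $d>0$ such that*

$$N\Big(\frac{u+v}2\Big)\le\frac{N(u)+N(v)}2-d$$

*whenever $\|u\|,\|v\|\le R$ and $\|u-v\|\ge r$.*

**Proof.** Otherwise there are such pairs $u_n,v_n$ for which the midpoint defect tends to zero. Along a subsequence, $\|u_n\|\to a$, $\|v_n\|\to b$ and $\|(u_n+v_n)/2\|\to c\le(a+b)/2$. The function $t\mapsto(1+t^2)^{1/2}$ is strictly convex and strictly increasing on $[0,\infty)$, so $a=b=c$. Then $u_n-v_n\to0$, a contradiction. $\square$

To measure smoothness, set

$$\Delta(u,v)=\|u+v\|^2+\|u-v\|^2-2\|u\|^2,\qquad \sigma(t)=\sup\{\Delta(u,v):\|u\|\le1,\ \|v\|\le t\}.$$

**Lemma 2.4.** *Let $X$ be uniformly smooth. Then $\sigma(t)\ge2t^2$, and $\sigma(t)/t\to0$ as $t\downarrow0$. If $\sum_{i=1}^mw_i=0$ and $\|w_i\|\le M$ for an integer $M\ge1$, then*

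$$\frac1m\sum_{i=1}^m\|u-\lambda w_i\|^2\le\|u\|^2+M^3\sigma(\lambda)N(u)\qquad(u\in X,\ 0<\lambda\le1).\tag{2.2}$$

**Proof.** The first claim follows by taking $u=0$. The second follows from $\Delta(u,v)\le2\langle v,j(u+v)-j(u-v)\rangle$ and Lemma 2.2.

The function $\Delta(u,\cdot)$ is convex and vanishes at $0$. For $\|u\|=R\ge1$ this gives $\Delta(u,v)=R^2\Delta(u/R,v/R)\le R\,\Delta(u/R,v)$. Hence, for all $u,v$,

$$\Delta(u,v)\le\max\{1,\|u\|\}\,\sigma(\|v\|).\tag{2.3}$$

For $\|u\|\le1$ and $\|v\|\le\lambda\le1$, apply (2.3) to the identity

$$\Delta(u,Mv)=\sum_{|l|<M}(M-|l|)\,\Delta(u+lv,v).$$

Since $\|u+lv\|\le M$ and the weights sum to $M^2$, we get $\sigma(M\lambda)\le M^3\sigma(\lambda)$.

Finally, $\frac1m\sum_i\|u+\lambda w_i\|^2\ge\|u\|^2$ by convexity. So the left side of (2.2) is at most $\|u\|^2+\frac1m\sum_i\Delta(u,\lambda w_i)$, and (2.3) completes the proof. $\square$

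## 3. Main results

We first describe the restart scheme, and then supply two rules for its Step 1. Fix positive numbers $r_k\to0$ and a nondecreasing sequence of positive integers $K_n\to\infty$. The scheme works with pairs in $X\times[1,\infty)$ and keeps a finite list of them, called *records*.

**Algorithm 3.1.**

**Step 0:** Choose $p_0\in X$ and set $s_0=1$. Start the list with the single record $(c_1,\tau_1)=(p_0,s_0)$.

**Step 1:** From $(p_n,s_n)$, compute a trial pair $(q_n,t_n)\in X\times[1,\infty)$. Let $(c_1,\tau_1),\dots,(c_K,\tau_K)$ be the current list.

**Step 2:** If $\|q_n-c_k\|\le r_k$ for all $k\le K$, set $(p_{n+1},s_{n+1})=(q_n,t_n)$. If also $K<K_n$, append this pair to the list.

**Step 3:** If the test in Step 2 fails, let $k$ be the least index with $\|q_n-c_k\|>r_k$, and set

$$(p_{n+1},s_{n+1})=\Big(\frac{c_k+q_n}2,\frac{\tau_k+t_n}2\Big).$$

Overwrite the $k$-th record with this pair and delete all later records. We call this a *restart at level $k$*.

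**Step 4:** Increase $n$ by one and return to Step 1.

**Remark 3.2.** At iteration $n$ there are at most $K_n$ records, and $K_n$ may grow as slowly as we wish. The scalar coordinate does not enter the test in Step 2. It will be used to bound the Yosida approximations.

**Lemma 3.3.** *Let $\Phi:X\times[1,\infty)\to[0,\infty)$ be convex. Suppose that the pairs in Algorithm 3.1 satisfy*

$$\Phi(q_n,t_n)\le\Phi(p_n,s_n)+\varepsilon_n,\qquad \varepsilon_n\ge0,\quad\sum_n\varepsilon_n<\infty.\tag{3.1}$$

*Put $E_n=\sum_{l\ge n}\varepsilon_l$ and $V_n=\Phi(p_n,s_n)+E_n$. Then $V_n\le V_0$ and $\Phi(q_n,t_n)\le V_0$ for all $n$.*

**Proof.** Each record was written as a copy of some $(p_\nu,s_\nu)$; call $V_\nu$ its *value*. We claim that, at the start of iteration $n$, the values $U_1,\dots,U_K$ of the records satisfy

$$V_0\ge U_1\ge\dots\ge U_K\ge V_n.\tag{3.2}$$

This holds for $n=0$. By (3.1),

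$$V_n':=\Phi(q_n,t_n)+E_{n+1}\le V_n.$$

In Step 2 we have $V_{n+1}=V_n'$, so (3.2) is preserved. For a restart at level $k$, let

$$D_n=\tfrac12\big(\Phi(c_k,\tau_k)+\Phi(q_n,t_n)\big)-\Phi(p_{n+1},s_{n+1})\ge0.$$

Since $\{E_n\}$ is nonincreasing,

$$V_{n+1}\le\tfrac12(U_k+V_n')-D_n\le U_k-D_n.\tag{3.3}$$

The new $k$-th record is last in the list and has value $V_{n+1}$, so (3.2) is preserved again. Both assertions follow. $\square$

**Lemma 3.4.** *Let $X$ be a uniformly convex Banach space. Suppose that (3.1) holds with $\Phi(p,s)=N(p-z)+h(s)$ for some $z\in X$ and some convex $h\ge0$. Then $\{p_n\}$ and $\{q_n\}$ converge strongly to the same point.*

**Proof.** By Lemma 3.3, all the points generated lie within distance $V_0$ of $z$. By Lemma 2.3 and (3.3), there are numbers $d_k>0$ such that each restart at level $k$ lowers the value of the $k$-th record by at least $d_k$.

**Step 1.** We show that, for every $k$, the list eventually has at least $k$ records and no further restart occurs at a level $\le k$.

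For $k=0$ there is nothing to prove. Suppose the claim holds for $k-1$ from some iteration on, and consider later iterations. While the list has exactly $k-1$ records, no restart occurs, so a $k$-th record is appended once $K_n\ge k$. Once present, the $k$-th record is never deleted. Its value is nonnegative and drops by at least $d_k$ whenever it is overwritten. It is therefore overwritten only finitely often.

**Step 2.** We show that both sequences are Cauchy with a common limit.

Fix $k$, and let $(p_\nu,s_\nu)$ be the last pair ever written in position $k$. At the start of iteration $\nu$ it is the last record of the list. From then on there is no restart at a level $\le k$. Hence, for all $n\ge\nu$, the point $q_n$ lies in the closed ball $\mathcal B_k$ with centre $p_\nu$ and radius $r_k$.

For $n\ge\nu$, the point $p_{n+1}$ is either $q_n$ or the midpoint of $q_n$ and some $c_l$ with $l>k$. By induction, $p_n$ and all such $c_l$ stay in $\mathcal B_k$. Since $r_k\to0$, the conclusion follows. $\square$

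We now turn to accretive mappings. Let $X$ be uniformly smooth, and let $\omega$ be a function such that $\sigma(t)\le C\omega(t)$ on $(0,1]$ for some $C>0$, and $\omega(t)/t\to0$ as $t\downarrow0$. Choose $\lambda_n\in(0,1]$ and $\alpha_n\in(0,\frac12]$ with

$$\frac{\alpha_n}{\lambda_n}\to0,\qquad \sum_n\gamma_n<\infty,\quad\text{where }\gamma_n=\frac{\omega(\lambda_n)}{\alpha_n}.\tag{3.4}$$

**Algorithm 3.5.** Run Algorithm 3.1 with the following Step 1. Write $\lambda,\alpha,\gamma$ for $\lambda_n,\alpha_n,\gamma_n$, put $T=\frac1m\sum_{i=1}^mJ_{\lambda A_i}$, and begin with $(v,s)=(p_n,s_n)$.

**Step 1a:** Starting from $u=v$, repeat $u\leftarrow\alpha v+(1-\alpha)Tu$ until

$$\|u-\alpha v-(1-\alpha)Tu\|\le\alpha\gamma.\tag{3.5}$$

**Step 1b:** Compute

$$x_i=J_{\lambda A_i}u,\qquad a_i=\frac{u-x_i}\lambda\in A_ix_i,\qquad \Lambda=\Big(\frac1m\sum_{i=1}^m\|a_i\|^2\Big)^{1/2},\qquad t=s+\gamma\Lambda^2.$$

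**Step 1c:** If $\Lambda\le t$, *accept* the pass: set $(q_n,t_n)=(u,t)$, $x_{i,n}=x_i$ and $a_{i,n}=a_i$. Otherwise *reject* it: replace $(v,s)$ by $(u,t)$ and return to Step 1a.

**Remark 3.6.** For $m$-accretive $A_i$, Step 1a iterates a contraction and so terminates. In a rejected pass $\Lambda>t\ge s\ge1$, whence

$$\frac1s-\frac1t=\frac{\gamma\Lambda^2}{st}>\gamma.\tag{3.6}$$

Thus iteration $n$ has at most $1/\gamma_n$ rejected passes and uses finitely many resolvent evaluations.

The parameters do not depend on the mappings. By Lemma 2.4 one can always take $\omega=\sigma$. One can take $\omega(t)=t^2$ in a 2-uniformly smooth space and $\omega(t)=t^{\min\{p,2\}}$ in $L^p$, $1<p<\infty$. Condition (3.4) holds if $\omega(\lambda_n)/\lambda_n\le(n+2)^{-3}$ and $\alpha_n=\lambda_n/(n+2)$. It always implies $\alpha_n\to0$, and also $\lambda_n\to0$ because $2\lambda_n^2\le C\alpha_n\gamma_n$.

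**Lemma 3.7.** *Let $X$ be uniformly smooth, let $A_1,\dots,A_m$ be $m$-accretive, and let $z\in\Omega$. Consider Algorithm 3.5 under (3.4).*

(a) *There is $C_1>0$ such that (3.1) holds with $\Phi(p,s)=N(p-z)+C_1/s$ and $\varepsilon_n=C_1\gamma_n$. The points $v$, $u$ and $Tu$ of all passes, with $u$ as in (3.5), form a bounded set.*

(b) *If $X$ is 2-uniformly convex and 2-uniformly smooth and $\omega(t)=t^2$, then each sequence $\{a_{i,n}\}_n$ is bounded.*

**Proof.** Choose $w_i\in A_iz$ with $\sum_iw_i=0$, and an integer $M\ge\max\{1,\|w_1\|,\dots,\|w_m\|\}$. Put $C_0=CM^3/2$.

(a) Consider one pass. Since $z=J_{\lambda A_i}(z+\lambda w_i)$, we have

$$\|x_i-z\|\le\|u-z-\lambda w_i\|.\tag{3.7}$$

By convexity, (2.2) and $\omega(\lambda)=\alpha\gamma$,

$$\|Tu-z\|^2\le\frac1m\sum_i\|u-z-\lambda w_i\|^2\le\|u-z\|^2+2C_0\alpha\gamma N(u-z).\tag{3.8}$$

Hence $N(Tu-z)\le N(u-z)+C_0\alpha\gamma$. Since $N$ is convex and 1-Lipschitz, (3.5) gives

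$$N(u-z)\le\alpha N(v-z)+(1-\alpha)\big(N(u-z)+C_0\alpha\gamma\big)+\alpha\gamma.$$

With $C_1=C_0+1$, it follows that

$$N(u-z)\le N(v-z)+C_1\gamma.$$

By (3.6), a rejected pass satisfies $\Phi(u,t)\le\Phi(v,s)$. Since $t\ge s$, the accepted pass satisfies $\Phi(u,t)\le\Phi(v,s)+C_1\gamma_n$. This proves (3.1).

It also shows that $\Phi\le V_n$ at every pair formed during iteration $n$. By Lemma 3.3, $N(v-z)$ and $N(u-z)$ are at most $R:=V_0$ in every pass. Then (3.8) bounds $Tu$.

(b) Here $\alpha\gamma=\lambda^2$. We have $u-z-\lambda w_i=(x_i-z)+\lambda(a_i-w_i)$. By (2.1) and accretivity,

$$\|u-z-\lambda w_i\|^2\ge\|x_i-z\|^2+\kappa\lambda^2\|a_i-w_i\|^2\ge\|x_i-z\|^2+\kappa\lambda^2\big(\tfrac12\|a_i\|^2-M^2\big).$$

Average over $i$ and use the second inequality in (3.8). With $C_2=2C_0R+\kappa M^2$ we obtain

$$\|Tu-z\|^2\le\|u-z\|^2+\alpha\gamma\Big(C_2-\frac\kappa2\Lambda^2\Big).\tag{3.9}$$

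Put $u^+=\alpha v+(1-\alpha)Tu$. By (3.5),

$$\begin{aligned}\|u-z\|^2&\le\|u^+-z\|^2+2\langle u-u^+,j(u-z)\rangle\\&\le\alpha\|v-z\|^2+(1-\alpha)\|Tu-z\|^2+2R\alpha\gamma.\end{aligned}$$

Insert (3.9), divide by $\alpha$, and use $1-\alpha\ge\frac12$ and $\gamma\Lambda^2=t-s$. With $C_3=C_2+2R$, this yields

$$\|u-z\|^2+\frac\kappa4t\le\|v-z\|^2+\frac\kappa4s+C_3\gamma.\tag{3.10}$$

Now consider the nonnegative convex function

$$\Psi(p,s)=\|p-z\|^2+\frac\kappa4s+\frac{C_3}s.$$

By (3.6) and (3.10), $\Psi$ does not increase in a rejected pass, and it increases by at most $C_3\gamma_n$ in the accepted one. Lemma 3.3, applied to $\Psi$, shows that $\{t_n\}$ is bounded. The acceptance test gives $\|a_{i,n}\|\le\sqrt m\,t_n$. $\square$

We can now prove the first main theorem.

**Theorem 3.8.** *Let $X$ be a uniformly convex and uniformly smooth real Banach space. Let $A_1,\dots,A_m:X\to2^X$ be $m$-accretive with $\Omega\ne\emptyset$, and assume (3.4). Then the sequence $\{p_n\}$ generated by Algorithm 3.5 converges strongly to a point $z^*$. This point is a generalized zero, in the sense that*

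$$a_{i,n}\in A_ix_{i,n},\qquad x_{i,n}\to z^*\quad(1\le i\le m),\qquad\sum_{i=1}^ma_{i,n}\to0,\tag{3.11}$$

*and*

$$\langle b,j(y-z^*)\rangle\ge0\quad\text{for all }(y,b)\in Gph(A_1+\dots+A_m).\tag{3.12}$$

*Furthermore, $z^*\in\Omega$ in each of the following cases:*

(i) *$X$ is 2-uniformly convex and 2-uniformly smooth, and $\omega(t)=t^2$;*

(ii) *$A_1+\dots+A_m$ is maximal accretive;*

(iii) *all the $A_i$, with at most one exception, are bounded on a neighbourhood of $z^*$.*

**Proof.** Fix $z\in\Omega$ and $w_i$ as in the preceding proof. By Lemmas 3.7(a) and 3.4, $\{p_n\}$ and $\{q_n\}$ converge strongly to a common point $z^*$.

**Step 1.** We prove (3.11).

Put $\bar x_n=\frac1m\sum_ix_{i,n}$. By (3.5), $\|u-Tu\|\le\alpha(\|v-Tu\|+\gamma)$ in each pass. Lemma 3.7(a) therefore gives $\|q_n-\bar x_n\|=O(\alpha_n)$. Thus $\bar x_n\to z^*$ and, by (3.4),

$$\sum_ia_{i,n}=\frac m{\lambda_n}(q_n-\bar x_n)\to0.$$

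Put $d=\|z^*-z\|$ and $u_{i,n}=x_{i,n}-z$. By (3.7) and $\lambda_n\to0$, we have $\limsup_n\|u_{i,n}\|\le d$ for each $i$. Also $\|\sum_iu_{i,n}\|\to md$. The triangle inequality then forces $\|u_{i,n}\|\to d$ and $\|u_{i,n}+u_{l,n}\|\to2d$ for all $i,l$. By uniform convexity, $x_{i,n}-x_{l,n}\to0$. Hence $x_{i,n}\to z^*$.

**Step 2.** We prove (3.12).

Let $b=\sum_ib_i$ with $b_i\in A_iy$. Note that $y-x_{i,n}=y-q_n+\lambda_na_{i,n}$. Accretivity of $A_i$ and then monotonicity of $j$ give

$$\langle b_i,j(y-x_{i,n})\rangle\ge\langle a_{i,n},j(y-x_{i,n})\rangle\ge\langle a_{i,n},j(y-q_n)\rangle.$$

Sum over $i$ and let $n\to\infty$. By (3.11) and continuity of $j$, we obtain (3.12).

**Step 3.** We treat the three cases.

By (3.12), adding $(z^*,0)$ to the graph of the sum preserves accretivity. This settles (ii).

In case (i), all the sequences $\{a_{i,n}\}_n$ are bounded by Lemma 3.7(b). In case (iii), all but at most one are bounded because $x_{i,n}\to z^*$, and the remaining one is bounded because the sum tends to zero. In both cases, pass to a subsequence along which $a_{i,n}\rightharpoonup w_i^*$ for every $i$. Lemma 2.2 and (3.11) give $w_i^*\in A_iz^*$ and $\sum_iw_i^*=0$. Hence $z^*\in\Omega$. $\square$

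Two special cases are worth recording. For the last assertion below, note that (3.12) extends to the closure of the graph.

**Corollary 3.9.** *Let $A,B$ be $m$-accretive on $X$ with $(A+B)^{-1}(0)\ne\emptyset$, and run Algorithm 3.5 under (3.4).*

(a) *If $X$ is 2-uniformly convex and 2-uniformly smooth, for instance a Hilbert space, and $\omega(t)=t^2$, then $\{p_n\}$ converges strongly to a zero of $A+B$.*

(b) *If $X=L^p$, $1<p<\infty$, then $\{p_n\}$ converges strongly. The limit is a zero of $A+B$ if $A+B$ is maximal accretive. It is a zero of the closure of $A+B$ if that closure is maximal accretive.*

We return to Hilbert spaces and drop monotonicity. For $A,B:H\to2^H$, suppose that there are $\bar p=(\bar z,\bar w)\in H\times H$ and $\rho_1,\rho_2\ge0$ with

$$\langle x-\bar z,b-\bar w\rangle+\langle y-\bar z,a+\bar w\rangle\ge-\rho_1\|a+b\|^2-\rho_2\|x-y\|^2\tag{3.13}$$

for all $(x,b)\in Gph(B)$ and $(y,a)\in Gph(A)$. This is a weak Minty inequality of the kind used in [12]. The point $\bar p$ need not be known.

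**Algorithm 3.10.** Run Algorithm 3.1 in $H\times H$ with the following Step 1. Given $p_n=(z_n,w_n)$, select any graph points satisfying (1.3), and put

$$\psi_n=\varphi_n-\rho_1\|a_n+b_n\|^2-\rho_2\|x_n-y_n\|^2,$$

with $\varphi_n$ as in (1.4). Let $q_n$ be the projection of $p_n$ onto $\{\psi_n\le0\}$, and set $t_n=1$.

**Theorem 3.11.** *Let $H$ be a real Hilbert space. Let $A,B:H\to2^H$ have norm-closed graphs and satisfy (3.13), and suppose that $I+\lambda_nB$ and $I+\mu_nA$ are onto for all $n$. Assume one of the following:*

(i) *$\rho_1=\rho_2=0$ and (1.6) holds;*

(ii) *$\theta_n=0$ and $\lambda_n=\mu_n\in[\underline\lambda,\bar\lambda]\subset(0,\infty)$, where $2\rho_1<\underline\lambda$ and $2\rho_2\bar\lambda<1$.*

*Then $\{p_n\}$ generated by Algorithm 3.10 converges strongly to a point $(z^*,w^*)\in S_e(A,B)$. In particular, $0\in Az^*+Bz^*$.*

**Proof.** The function $\psi_n$ is affine with gradient $(a_n+b_n,x_n-y_n)$, and $\psi_n(\bar p)\le0$ by (3.13). So $q_n$ is well defined and $\|q_n-\bar p\|\le\|p_n-\bar p\|$. Lemma 3.4, with $h=0$ and $\varepsilon_n=0$, shows that $\{p_n\}$ and $\{q_n\}$ converge strongly to a common point $(z^*,w^*)$.

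Put $\xi_n=z_n-x_n$, $\zeta_n=z_n-y_n$ and $\delta_n=(\|\xi_n\|^2+\|\zeta_n\|^2)^{1/2}$. By (1.3),

$$b_n-w_n=\frac{\xi_n}{\lambda_n},\qquad a_n+w_n=\frac{\zeta_n-\theta_n\xi_n}{\mu_n}.\tag{3.14}$$

In both cases $\{\theta_n\}$ is bounded, so $\|\nabla\psi_n\|\le L\delta_n$ for a constant $L$.

In case (i),

$$\mu_n\psi_n(p_n)=\frac{\mu_n}{\lambda_n}\|\xi_n\|^2-\theta_n\langle\xi_n,\zeta_n\rangle+\|\zeta_n\|^2.$$

As in [11], the $2\times2$ matrix of this form is uniformly positive definite: its trace is positive and bounded, and its determinant is bounded below by a positive constant by (1.6). In case (ii),

$$\psi_n(p_n)=\frac{\lambda_n-2\rho_1}{2\lambda_n^2}\|\xi_n+\zeta_n\|^2+\frac{1-2\rho_2\lambda_n}{2\lambda_n}\|\xi_n-\zeta_n\|^2.$$

In either case there is $\eta>0$ with $\psi_n(p_n)\ge\eta\delta_n^2$ for all $n$. Therefore

$$\eta\delta_n^2\le\psi_n(p_n)-\psi_n(q_n)\le L\delta_n\|p_n-q_n\|,$$

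and so $\delta_n\to0$. By (3.14), $(x_n,b_n)\to(z^*,w^*)$ and $(y_n,a_n)\to(z^*,-w^*)$ in norm. Since the graphs are closed, $(z^*,w^*)\in S_e(A,B)$. $\square$

**Remark 3.12.** If $A,B$ are maximally monotone and $\Omega\ne\emptyset$, then (3.13) holds with $\rho_1=\rho_2=0$ at every point of $S_e(A,B)$. So case (i) covers all the mappings and resolvent parameters of [20, Theorem 3.6] and has the same conclusion. Parameters as in (ii) exist exactly when $4\rho_1\rho_2<1$. Unlike (1.5), the restart scheme does not select a prescribed solution such as the one of minimum norm.

## 4. Application

### 4.1 Application to inclusions in $L^p$

Let $X=L^p(D)$, where $D$ has finite measure and $1<p<\infty$. Let $A$ be $m$-accretive on $X$ and let $g\in X$. Let $\beta$ be a maximally monotone graph in $\mathbb R$ such that $|b|\le c(1+|t|)$ whenever $b\in\beta(t)$. Consider

$$g\in Au+\beta(u),\tag{4.1}$$

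and put $Bu=\{b-g:b\in X,\ b\in\beta(u)\text{ a.e.}\}$.

**Theorem 4.1.** *If (4.1) has a solution, then Algorithm 3.5 for $A$ and $B$, under (3.4), converges in $L^p$ norm to a solution.*

**Proof.** The function $j(u)$ has the sign of $u$ almost everywhere, so $B$ is accretive. The pointwise formula $J_{\lambda B}v=(I+\lambda\beta)^{-1}(v+\lambda g)$ maps $X$ into $X$, so $B$ is $m$-accretive. The growth condition makes $B$ bounded on bounded sets. Apply Theorem 3.8(iii). $\square$

For instance, $A$ may be differentiation on the circle and $\beta$ the set-valued sign function. Neither mapping is then inverse strongly accretive.

### 4.2 Application to a nonconvex minimization problem

Let $h:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Let $g:H\to\mathbb R$ be locally Lipschitz and weakly sequentially lower semicontinuous, with Clarke subdifferential $\partial g$.

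**Theorem 4.2.** *Suppose that there are $\bar z,\bar w\in H$ with $-\bar w\in\partial h(\bar z)$ and*

$$\langle\bar w,x-\bar z\rangle\le g(x)-g(\bar z)\le\langle b,x-\bar z\rangle\quad\text{for all }(x,b)\in Gph(\partial g).\tag{4.2}$$

*Run Algorithm 3.10 with $A=\partial h$, $B=\partial g$ and $\rho_1=\rho_2=0$, under (1.6). Then $\{z_n\}$ converges strongly to a global minimizer of $h+g$.*

**Proof.** The graph of $\partial g$ is closed [9, Proposition 2.1.5]. By (4.2), $g$ has a continuous affine minorant, so $g+\|\cdot-v\|^2/(2\lambda)$ attains its minimum for all $v\in H$ and $\lambda>0$. Hence $I+\lambda\partial g$ is onto. Inequality (3.13) follows from (4.2) and monotonicity of $\partial h$.

Theorem 3.11 gives a limit with $w^*\in\partial g(z^*)$ and $-w^*\in\partial h(z^*)$. Adding

$$g(z^*)-g(\bar z)\le\langle w^*,z^*-\bar z\rangle\quad\text{and}\quad h(z^*)-h(\bar z)\le-\langle w^*,z^*-\bar z\rangle$$

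gives $(h+g)(z^*)\le(h+g)(\bar z)$. Finally, $\bar z$ is a global minimizer, by the first inequality in (4.2) and $-\bar w\in\partial h(\bar z)$. $\square$

If $g$ is convex and $h+g$ has a minimizer, then such $\bar z,\bar w$ exist by the subdifferential sum rule. Thus the problems of [20, Theorem 4.1] are included.

## 5. Illustrative example

The following exact computation shows that Theorem 3.11 fails if the restarts are omitted.

**Example 5.1.** Let $H=\ell_2$ with orthonormal basis $e_0,e_1,\dots$. Take $A=0$, $\lambda_n=\mu_n=1$ and $\theta_n=0$. Let $u(t)$, $t\ge0$, be the unit-speed curve that passes through $e_1,e_2,\dots$ along quarter circles of the unit sphere. Define

$$z_n=\Big(1+\frac4n\Big)e_0+u(\log n),\qquad d_n=z_n-z_{n+1},$$

and, for $n\ge2$,

$$w_n=d_{n-1},\qquad b_n=2d_n,\qquad x_n=z_n+w_n-b_n.$$

Then $\|d_n\|\le(1+o(1))/n$ and $\langle d_n,z_n\rangle\ge4/(n(n+1))$. Consequently

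$$\tfrac12\langle b_n,x_n\rangle=\langle d_n,z_n\rangle+\langle d_n,d_{n-1}\rangle-2\|d_n\|^2\ge\frac{1-o(1)}{n^2},$$

which is positive for all $n\ge n_0$, say. Define $B$ by

$$Gph(B)=\{(x,x):x\in H\}\cup\{(x_n,b_n):n\ge n_0\}.$$

Since $x_n\rightharpoonup e_0$ and $\|x_n-e_0\|\to1$, the sequence $\{x_n\}$ has no convergent subsequence. So the graph is closed. Moreover, $I+B$ is onto, (3.13) holds with $\bar p=(0,0)$ and $\rho_1=\rho_2=0$, and $S_e(A,B)=\{(0,0)\}$.

At $(z_n,w_n)$, the points $(x_n,b_n)$ and $(y_n,a_n)=(z_n-w_n,0)$ satisfy (1.3). For these parameters $\varphi_n(z_n,w_n)=\frac12\|\nabla\varphi_n\|^2$, so the projection is

$$(z_n,w_n)-\tfrac12(b_n,x_n-y_n)=(z_{n+1},w_{n+1}).$$

Thus the method without restarts, started at $(z_{n_0},w_{n_0})$, can converge weakly to the non-solution $(e_0,0)$, although its residuals tend to zero. With restarts, Theorem 3.11 gives strong convergence to $(0,0)$ from every starting point and for every selection of graph points.

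## 6. Conclusion

We have extended the strong convergence theorem of Wega and Zegeye in two directions by means of one restart rule. In Hilbert spaces, maximal monotonicity can be replaced by closed graphs, solvable resolvent inclusions and the inequality (3.13), with the parameters of Theorem 3.11. In uniformly convex and uniformly smooth Banach spaces, every solvable sum of set-valued $m$-accretive mappings admits a resolvent splitting that converges strongly to a generalized zero. That limit is an exact zero in the three cases of Theorem 3.8.

We claim no rate of convergence, and one iteration of Algorithm 3.5 may need many resolvent evaluations. We also do not claim that the limit is an exact zero in $L^p$, $p\ne2$, without a condition such as (ii) or (iii) of Theorem 3.8. Whether some splitting method achieves this is not settled here.
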